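# INDUCTIVE INFERENCE FROM ALL POSITIVE AND A FAMILY-INDEPENDENT FRACTION OF NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

Keywords: Formal languages, identification in the limit, negative data, universal advisor, continuum hypothesis

## 1. Introduction

A learner that sees only members of a language gets no direct evidence that a guess is too general. Gold [6] shows that every countable family of languages can be identified in the limit from all positive and all negative facts. Angluin [1] shows that positive facts alone suffice only when each language has a finite "telltale" subset. Motoki [10] studies the cases in between. He introduces an *advisor*, which names for each language some negative facts that the learner is sure to receive. He then characterizes when an indexed family of recursive languages is inferable with a given advisor. Baliga, Case and Jain [2] show that finitely many chosen negative facts can greatly increase the power of inference.

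In [2] and [10] the advice may be tailored to the family or to the learner. A teacher, however, need not know which alternatives the pupil has in mind. We call an advisor *universal* if its advice depends only on the unknown language and makes every countable family inferable. By Gold's result, giving all negative facts is universal. How many of them can a universal advisor withhold?

Independence of the family has been studied for another kind of help. Charikar, Kleinberg and Pabbaraju [4] show that one can attach a bit to each positive example, in a way that depends only on the language, so that every countable family of infinite languages becomes identifiable. They also show that no Borel rule with finitely many labels does this. We borrow from them the independence requirement and the question of definability. Their construction does not answer our question. An advisor cannot use labels, and its advice may be mixed with arbitrary further negative facts.

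In this paper we prove three results. As in [4], languages are arbitrary sets of strings, learners need not be effective, and the axiom of choice is assumed. Remark 2.3 deals with effective learners.

(i) Let $f$ be a function from positive integers to positive integers. There is a universal advisor that gives at most $f(n)$ of the first $n$ nonmembers of every language, for every $n$, if and only if $\inf_n f(n)/n>0$ (Theorem 3.1). Thus any fixed positive fraction of the negative facts is enough, and a vanishing fraction is not.

(ii) A universal advisor that is Borel, or merely Baire measurable, gives all but finitely many negative facts for a comeager set of languages (Theorem 4.1).

(iii) Divide the strings into $q$ infinite "topics", and let $1\le k<q$. There is a universal advisor whose advice on each language lies within $k$ topics if and only if $2^{\aleph_0}<\aleph_k$ (Theorem 5.1). Motoki's example uses one topic out of two. For a universal advisor, two topics out of three suffice exactly when the continuum hypothesis holds.

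The main work is the construction in (i). Result (iii) is a reduction to the classical arguments of Sierpiński [12] and Kuratowski [9], which Ben-David et al. [3] have used in a statistical learning problem.

## 2. Preliminaries

Section 2.1 recalls Motoki's model. Section 2.2 defines universal advisors and gives a criterion for universality.

### 2.1. Inductive inference with an advisor

Let $\Sigma$ be a nonempty finite alphabet. We order $\Sigma^*$ by length and then lexicographically, and so identify it with $\mathbb N=\{0,1,2,\ldots\}$. A *language* is a subset $L$ of $\mathbb N$, and $\bar L$ is its complement. A *family* is a sequence $L_1,L_2,\ldots$ of nonempty languages. It is an *indexed family of recursive languages* if the relation $w\in L_i$ is decidable from $i$ and $w$.

An *advisor* is a function $A$ that assigns to each language $L$ a set $A(L)\subseteq\bar L$. [In [10] an advisor is defined on the indices of one family. Ours induces such an advisor, namely $i\mapsto A(L_i)$, on every family.]

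A *fact* is a pair $(w,1)$ or $(w,0)$, asserting $w\in L$ or $w\notin L$ respectively. An *$A$-positive presentation* of $L$ is an infinite sequence of facts true of $L$ that includes all of $L\times\{1\}$ and all of $A(L)\times\{0\}$.

A *learner* is a function from finite sequences of facts to positive integers, called guesses. It *infers* a family *from positive data and $A$* if, on every $A$-positive presentation of every $L_i$, its guesses converge to some $j$ with $L_j=L_i$.

**Theorem 2.1** [10, Theorem 3.1]. *An indexed family $L_1,L_2,\ldots$ of nonempty recursive languages is inferred from positive data and $A$ by some effective learner if and only if an algorithm, on input $i$, enumerates a finite set $T_i\subseteq L_i$ such that $T_i\subseteq L_j\subsetneq L_i$ implies $A(L_j)\cap L_i\ne\emptyset$.*

### 2.2. Universal advisors

An advisor $A$ is *universal* if every family is inferred from positive data and $A$ by some learner. The next lemma is Motoki's argument with effectiveness left out.

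**Lemma 2.2.** *An advisor $A$ is universal if and only if every nonempty language $L$ has a finite subset $T(L)$ such that, for every language $K$,*

$$T(L)\subseteq K\subsetneq L\quad\text{implies}\quad A(K)\cap L\neq\emptyset. \tag{1}$$

*In particular, $A$ is universal if for each $L$ only finitely many $K\subsetneq L$ satisfy $A(K)\subseteq\bar L$.*

**Proof.** ($\Leftarrow$) Let $L_1,L_2,\ldots$ be a family. Let $P_n$ and $N_n$ be the sets of positive and negative strings among the first $n$ facts. The learner guesses the least $g\le n$ such that $T(L_g)\subseteq P_n\subseteq L_g$ and $N_n\cap L_g=\emptyset$. If there is none, it guesses $1$.

Take an $A$-positive presentation of $L_j$, and put $N=\bigcup_n N_n$. Call $g$ good if $T(L_g)\subseteq L_j\subseteq L_g$ and $N\cap L_g=\emptyset$. A good index passes the test for all large $n$, and any other index fails it for all large $n$. The index $j$ is good, so the guesses converge to the least good index $g$. Since $A(L_j)\subseteq N$, condition (1) gives $L_g=L_j$.

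($\Rightarrow$) Suppose that some nonempty $L$ has no such subset. Then $L$ is infinite. For each $n\ge1$ there is $K_n\subsetneq L$ that contains the $n$ smallest elements of $L$ and satisfies $A(K_n)\subseteq\bar L$. Suppose that a learner $M$ infers $L,K_1,K_2,\ldots$.

There is a finite sequence $\tau$ of facts true of $L$ such that $M$ guesses an index of $L$ on every finite extension of $\tau$ by facts true of $L$. [Otherwise we could alternately force a wrong guess and append the next fact true of $L$. This would give a presentation of $L$ on which $M$ fails.]

Choose $n$ so that the positive strings of $\tau$ lie in $K_n$, and continue $\tau$ with a listing of $K_n\times\{1\}\cup\bar L\times\{0\}$. The result is an $A$-positive presentation of $K_n$ in which every fact is true of $L$. So $M$ fails on it, a contradiction.

For the last assertion, let $T(L)$ contain one string of $L-K$ for each of the finitely many exceptional $K$. □

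**Remark 2.3.** Any advisor can be made to serve effective learners on all indexed families of recursive languages, by adding finitely many strings to the advice for each recursive language. This is an instance of the finite advice studied in [2].

Let $\varphi_0,\varphi_1,\ldots$ be the standard list of partial recursive functions. Call $p$ a program for $K$ if $\varphi_p$ is the characteristic function of $K$, and let $e(K)$ be the least such program. For each $p<e(K)$ that is a program for a language $L\not\subseteq K$, add one string of $L-K$ to $A(K)$.

Given an indexed family, compute a program $p(i)$ for $L_i$. For each $e\le p(i)$, search for a string $w\in L_i$ with $\varphi_e(w)=0$, and enumerate the first one found into $T_i$. If $T_i\subseteq L_j\subsetneq L_i$, then $e(L_j)>p(i)$, so the enlarged advice for $L_j$ meets $L_i$. Hence Theorem 2.1 applies.

## 3. Necessary amount of negative data

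Let $f:\{1,2,\ldots\}\to\{1,2,\ldots\}$. An advisor $A$ is *$f$-sparse* if, for every $L$ and every $n\ge1$, at most $f(n)$ of the $n$ smallest elements of $\bar L$ belong to $A(L)$. [If $\bar L$ has fewer than $n$ elements, we take all of them.] The bound is relative to $\bar L$, so it is restrictive even when nonmembers are rare.

**Theorem 3.1.** *There exists an $f$-sparse universal advisor if and only if $\inf_n f(n)/n>0$.*

We prepare three lemmas. The first shows that a sequence is determined by a small set of its entries together with one integer. The second removes the integer, at the cost of a finite ambiguity. The third passes from density in $\mathbb N$ to density in $\bar L$.

A set $S\subseteq\mathbb N$ is *$\delta$-thin* if $|S\cap[0,n)|\le\delta n$ for every $n$. The union of a $\delta$-thin set and a $\delta'$-thin set is $(\delta+\delta')$-thin. For integers $0\le a<m$, the set

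$$P(a,m)=\{a+m,\ a+2m,\ a+3m,\ldots\}$$

is $(1/m)$-thin. A *box* is a product $\Gamma_0\times\Gamma_1\times\cdots$ of nonempty finite sets. Two elements $x,y$ of a box *agree on* $S$ if $x_j=y_j$ for all $j\in S$.

The first lemma resembles Davies' covering of the plane by countably many curves [5]. Its proof combines compactness with the device, used by Hardin and Taylor [7], of guessing the least consistent object in a well-ordering.

**Lemma 3.2.** *For every box $\Omega$ and every $\delta>0$, there are a function $\kappa:\Omega\to\mathbb N$ and $\delta$-thin sets $S_0,S_1,\ldots$ with the following property: if $\kappa(x)=\kappa(y)=m$ and $x,y$ agree on $S_m$, then $x=y$.*

**Proof.** Arrange the sets $P(a,2^t)$, $0\le a<2^t$, in a binary tree. The node $P(a,2^t)$ has depth $t$, and its children are its subsets $P(a,2^{t+1})$ and $P(a+2^t,2^{t+1})$. The nodes of depth $t$ cover all integers $n\ge2^t$.

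Fix a well-ordering of $\Omega$. For $x\in\Omega$ and a node $P$, let $g(x,P)$ be the least element of $\Omega$ that agrees with $x$ on $P$. This element depends only on $P$ and on the entries of $x$ in $P$. If $Q\subseteq P$, then $g(x,Q)\le g(x,P)$. Hence $g(x,\cdot)$ is eventually constant along every infinite branch.

Fix $x$. Call a node $P$ *stable* if it has descendants $Q$ of arbitrarily large depth with $g(x,Q)=g(x,P)$. Every infinite branch contains a stable node. By König's lemma, there is $t$ such that every node of depth $t$ is stable or has a stable ancestor. Let $P_1,\ldots,P_r$ be the stable nodes of depth at most $t$. They cover all integers $n\ge2^t$.

For each $i$, choose a descendant $Q_i$ of $P_i$ that is deep enough to be $(\delta/r)$-thin and satisfies $g(x,Q_i)=g(x,P_i)$. Then

$$x\text{ agrees with }g(x,Q_i)\text{ on }P_i\qquad(1\le i\le r). \tag{2}$$

Define the *type* of $x$ to be the list

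$$(t;\ P_1,\ldots,P_r;\ Q_1,\ldots,Q_r;\ x_0,\ldots,x_{2^t-1}).$$

Only countably many types occur. Number them, and let $\kappa(x)$ be the number of the type of $x$. For the type with number $m$, put $S_m=Q_1\cup\cdots\cup Q_r$, which is $\delta$-thin. For an unused number $m$, put $S_m=\emptyset$.

Suppose that $x$ and $y$ both have type number $m$ and agree on $S_m$. Then $g(x,Q_i)=g(y,Q_i)$ for each $i$. By (2), they agree on every $P_i$, and hence at all positions $n\ge2^t$. Their common type lists the remaining entries, so $x=y$. □

**Lemma 3.3.** *For every box $\Omega$ and every $\delta>0$, one can assign to each $x\in\Omega$ a $\delta$-thin set $W(x)$ so that, for every $y\in\Omega$, only finitely many $x$ agree with $y$ on $W(x)$.*

**Proof.** Take an integer $q\ge2/\delta$. For $0\le c<q$, let $x^c$ be the sequence with entries $x^c_j=x_{c+q(j+1)}$, $j\in\mathbb N$. Thus $x^c$ lists the entries of $x$ in $P(c,q)$, and it ranges over a box $\Omega_c$.

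Apply Lemma 3.2 to $\Omega_c$ with parameter $1/q$, obtaining $\kappa_c$ and sets $S_{c,m}$. Put

$$S'_{c,m}=\{c+q(j+1)\mid j\in S_{c,m}\}.$$

This set is $(1/q^2)$-thin, because $c+q(j+1)<n$ implies $j<\lfloor n/q\rfloor$.

Given $x$, let $c^*$ be the least $c$ that maximizes $\kappa_c(x^c)$, and define

$$W(x)=P(c^*,q)\ \cup\ \bigcup_{c<q}S'_{c,\kappa_c(x^c)}.$$

This set is $(2/q)$-thin, and hence $\delta$-thin.

Now fix $y$, and put $M=\max_c\kappa_c(y^c)$. Suppose that $x$ agrees with $y$ on $W(x)$. Then $x^{c^*}=y^{c^*}$, so for every $c$ we have

$$\kappa_c(x^c)\le\kappa_{c^*}(x^{c^*})=\kappa_{c^*}(y^{c^*})\le M.$$

Moreover, $x^c$ agrees with $y^c$ on $S_{c,m}$ for $m=\kappa_c(x^c)$. By Lemma 3.2, each value of $m$ leaves at most one possibility for $x^c$. So each $x^c$ has at most $M+1$ possible values. The remaining entries $x_0,\ldots,x_{q-1}$ range over finite sets. □

The third lemma is an analogue, for infinite sets of integers, of the monotone compression of finite sets in [3].

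**Lemma 3.4.** *For every $\varepsilon>0$, one can assign to each infinite $Y\subseteq\mathbb N$ a subset $B(Y)\subseteq Y$ so that*

(a) *for every $n\ge1$, at most $\varepsilon n$ of the $n$ smallest elements of $Y$ lie in $B(Y)$; and*

(b) *for every $Z\subseteq\mathbb N$, only finitely many infinite sets $Y$ satisfy $B(Y)\subseteq Z\subseteq Y$.*

**Proof.** For a positive integer $C$, call two infinite sets $Y,Z$ *$C$-close* if every finite interval $I$ satisfies

$$|Y\cap I|\le C(|Z\cap I|+1)\quad\text{and}\quad|Z\cap I|\le C(|Y\cap I|+1).$$

If $Y,Z$ are $C$-close and $Z,R$ are $C'$-close, then $Y,R$ are $2CC'$-close. So being $C$-close for some $C$ is an equivalence relation.

From each class choose a representative that contains $0$. [This is possible because $Y$ and $Y\cup\{0\}$ are $1$-close.] Let $R(Y)$ be the representative of the class of $Y$, and let $C(Y)$ be the least $C$ such that $Y$ and $R(Y)$ are $C$-close.

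A representative $R=\{0=r_0<r_1<\cdots\}$ divides $\mathbb N$ into the intervals $I_j=[r_j,r_{j+1})$. Let $\Omega_R$ be the box whose $j$th factor is the set of all subsets of $I_j$. For each $R$ and each $C\ge1$, fix an assignment $W_{R,C}$ given by Lemma 3.3 for $\Omega_R$ and $\delta=\varepsilon/(8C^2)$. Also fix an integer $d\ge2/\varepsilon$.

Given $Y$, write $R=R(Y)$ and $C=C(Y)$, and let $x(Y)=(Y\cap I_0,\ Y\cap I_1,\ldots)\in\Omega_R$. Define

$$B_1(Y)=\bigcup\{Y\cap I_j\mid j\in W_{R,C}(x(Y))\}.$$

Let $B_2(Y)$ consist of the $d$th, $2d$th, $3d$th, … smallest elements of $Y$, and put $B(Y)=B_1(Y)\cup B_2(Y)$.

To prove (a), let $w$ be the $n$th smallest element of $Y$, and let $w\in I_j$. The interval $[0,w]$ contains $n$ elements of $Y$ and $j+1$ elements of $R$. Hence

$$j+1\le C(n+1)\le2Cn.$$

Each $I_i$ contains exactly one element of $R$, and so at most $2C$ elements of $Y$. By thinness,

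$$|B_1(Y)\cap[0,w]|\le 2C\cdot\frac{\varepsilon}{8C^2}\,(j+1)\le\frac{\varepsilon n}{2}.$$

Also $|B_2(Y)\cap[0,w]|\le n/d\le\varepsilon n/2$. This proves (a).

To prove (b), fix $Z$, and let $Y$ be an infinite set with $B(Y)\subseteq Z\subseteq Y$. Any $d$ consecutive elements of $Y$ include an element of $B_2(Y)$, and hence one of $Z$. So $Z$ is infinite, and $Y,Z$ are $d$-close. It follows that

$$R(Y)=R(Z)\quad\text{and}\quad C(Y)\le 2d\,C(Z).$$

Thus $Z$ determines $R=R(Y)$ and leaves finitely many possibilities for $C=C(Y)$. For $j\in W_{R,C}(x(Y))$ we have $Y\cap I_j\subseteq Z\subseteq Y$, and hence $Y\cap I_j=Z\cap I_j$. That is, $x(Y)$ agrees with $x(Z)$ on $W_{R,C}(x(Y))$. By Lemma 3.3, each value of $C$ leaves finitely many possibilities for $x(Y)$, and $x(Y)$ determines $Y$. □

**Proof of Theorem 3.1.** ($\Leftarrow$) Put $\varepsilon=\inf_n f(n)/n$, and take $B$ from Lemma 3.4. Extend it to finite sets by $B(\emptyset)=\emptyset$ and $B(Y)=\{\max Y\}$ for finite nonempty $Y$. Property (b) now holds with $Y$ ranging over all subsets of $\mathbb N$. Indeed, a finite nonempty $Y$ with $B(Y)\subseteq Z\subseteq Y$ has $\max Y=\max Z$.

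Define $A(L)=B(\bar L)$. By (a) and the inequality $f\ge1$, this advisor is $f$-sparse. If $K\subsetneq L$ and $A(K)\subseteq\bar L$, then $B(\bar K)\subseteq\bar L\subseteq\bar K$. For each $L$ this holds for only finitely many $K$. By Lemma 2.2, $A$ is universal.

($\Rightarrow$) Let $A$ be universal, and let $K_0$ be any nonempty language with infinite complement. For $r=0,1,\ldots$, let $w_r$ be the least element of $\bar K_0$ that exceeds $w_0,\ldots,w_{r-1}$ and lies outside $A(K_0)\cup\cdots\cup A(K_r)$. Put $K_{r+1}=K_r\cup\{w_r\}$.

Suppose that every $w_r$ exists, and let $L=\bigcup_rK_r$. For each $s$, the set $A(K_s)$ is disjoint from $K_s$ and contains no $w_r$ with $r\ge s$. Hence $A(K_s)\cap L=\emptyset$. But $T(L)\subseteq K_s\subsetneq L$ for large $s$, which contradicts (1).

So some $w_r$ fails to exist. This means that, for some constant $b$,

$$A(K_0)\cup\cdots\cup A(K_r)\text{ contains all but at most }b\text{ elements of }\bar K_0. \tag{3}$$

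Now let $A$ be $f$-sparse, and consider the $n$ smallest elements of $\bar K_0$. Those that lie in $A(K_s)$ are among the $n$ smallest elements of $\bar K_s$, so there are at most $f(n)$ of them. By (3),

$$n\le(r+1)f(n)+b\le(r+1+b)f(n)$$

for every $n$. Hence $\inf_n f(n)/n>0$. □

The proof of the lower bound gives somewhat more. Since $K_0$ may be infinite, the bound is not caused by finite languages. By (3), no universal advisor gives advice of density zero on every language, even if the rate may depend on the language.

Suppose also that membership in $A(K)$ is decidable uniformly for finite $K$, and take $K_0$ finite. If every $w_r$ exists, then $L,K_0,K_1,\ldots$ is an indexed family of recursive languages. So for such advisors the lower bound holds already when only Motoki's indexed families must be served.

## 4. Nonconstructivity of sparse advice

The advisor of section 3 was obtained from a well-ordering. We now show that a definable universal advisor can withhold almost nothing on a typical language.

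Regard languages as points of the Cantor space $\{0,1\}^{\mathbb N}$. An advisor $A$ is *Baire measurable* if, for each string $w$, the set $\{L\mid w\in A(L)\}$ has the Baire property, that is, differs from an open set by a meager set. Every Borel advisor is Baire measurable.

**Theorem 4.1.** *If $A$ is universal and Baire measurable, then $\bar L-A(L)$ is finite for a comeager set of languages $L$.*

**Proof.** Let $D_n$ be the set of languages $L$ such that $w\in A(L-\{w\})$ for every $w\in L$ with $w\ge n$.

Every language lies in some $D_n$. This is trivial for the empty language. For any other $L$ and any $w\in L-T(L)$, condition (1) shows that $A(L-\{w\})$ meets $L$, and it can do so only in $w$.

Flipping the membership of one string is a homeomorphism, so each $D_n$ has the Baire property. Choose open sets $U_n$ such that the symmetric differences $D_n\triangle U_n$ are meager. Let $G$ be the set of languages no finite variant of which lies in any $D_n\triangle U_n$. There are countably many finite sets, so $G$ is comeager.

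Let $L\in G$, and choose $n$ with $L\in D_n$. Then $L\in U_n$. As $U_n$ is open, $L\cup\{w\}\in U_n$ for all sufficiently large $w$. Since $L\in G$, these languages lie in $D_n$. If such a $w$ also satisfies $w\ge n$ and $w\notin L$, the definition of $D_n$ gives $w\in A(L)$. □

Languages with infinite complement form a comeager set. Hence no Baire measurable universal advisor is $f$-sparse when $n-f(n)$ is unbounded above.

The proof of Theorem 4.1, including Lemma 2.2, uses only countable choice. Shelah [11] shows that if ZF is consistent, then so is ZF with dependent choice and the statement that every set of reals has the Baire property. So, if ZF is consistent, Theorem 3.1 cannot be proved from ZF and dependent choice.

## 5. Advice confined to a few topics

Fix a partition of $\Sigma^*$ into infinite sets $R_0,\ldots,R_{q-1}$, which we call *topics*. An advisor $A$ is *$k$-focused* if each $A(L)$ is contained in the union of $k$ topics. The topics may depend on $L$.

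**Theorem 5.1.** *Let $1\le k<q$. There exists a $k$-focused universal advisor if and only if $2^{\aleph_0}<\aleph_k$.*

The following lemma is classical [9, 12]; see also [3]. We prove it in the form that we need.

**Lemma 5.2.** *Let $k\ge1$ and $|X|\le\aleph_{k-1}$. One can assign to each $x\in X^q$ a set $J(x)$ of at most $k$ coordinates so that, for every $y\in X^q$, only finitely many $x$ agree with $y$ on $J(x)$.*

**Proof.** The statement passes to subsets of $X$, so we may take $X=\omega_{k-1}$. For $k=1$, let $J(x)$ consist of the position of a largest entry of $x$. If $x$ agrees with $y$ there, then all entries of $x$ are bounded by the largest entry of $y$.

Assume the lemma for $k$, and let $X=\omega_k$. For each $\alpha<\omega_k$, choose an assignment $J_\alpha$ for the set $\{\beta\mid\beta\le\alpha\}$, which has size at most $\aleph_{k-1}$. Given $x$, let $\alpha=x_c$ be a largest entry, and put $J(x)=\{c\}\cup J_\alpha(x)$.

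Suppose that $x$ agrees with $y$ on $J(x)$. Then $\alpha$ is one of the entries of $y$. Moreover, $x$ agrees on $J_\alpha(x)$ with the tuple obtained from $y$ by replacing the entries above $\alpha$ by $0$. So each of the at most $q$ values of $\alpha$ allows only finitely many $x$. □

**Proof of Theorem 5.1.** ($\Leftarrow$) Apply Lemma 5.2 with $X$ the set of all languages. Put $x(L)=(L\cap R_0,\ldots,L\cap R_{q-1})$, and define

$$A(L)=\bar L\cap\bigcup_{c\in J(x(L))}R_c.$$

This advisor is $k$-focused. If $K\subsetneq L$ and $A(K)\subseteq\bar L$, then $K\cap R_c=L\cap R_c$ for every $c\in J(x(K))$. For each $L$ there are only finitely many such $K$, so $A$ is universal by Lemma 2.2.

($\Rightarrow$) Suppose that $A$ is $k$-focused and universal, and that $2^{\aleph_0}\ge\aleph_k$. Let $X_0$ be the set of nonempty finite initial segments of $R_0$. For $1\le c\le k$, let $X_c$ be a chain of $\aleph_c$ subsets of $R_c$. [Identify $R_c$ with the rationals, and take the lower cuts of $\aleph_c$ distinct reals.]

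For $x\in X_0\times\cdots\times X_k$, put $L(x)=x_0\cup\cdots\cup x_k$. The set $A(L(x))$ is disjoint from some $R_c$ with $c\le k$. Call the least such $c$ the *color* of $x$. A *$c$-line* is a set of points obtained by fixing all coordinates except the $c$th.

If $x$ has color $c$, and $L$ is a proper superset of $L(x)$ with $L-L(x)\subseteq R_c$, then $A(L(x))\cap L=\emptyset$. By (1) we obtain

$$T(L)\not\subseteq L(x). \tag{4}$$

We draw two consequences.

First, a $c$-line contains only countably many points of color $c$. Indeed, let $x,x'$ be two of them, with $x_c\subsetneq x'_c$. By (4), $T(L(x'))\not\subseteq L(x)$, and so $T(L(x'))\ne T(L(x))$. There are only countably many finite sets of strings.

Second, a $0$-line contains only finitely many points of color $0$. To see this, take $L=R_0\cup x_1\cup\cdots\cup x_k$, where $x_1,\ldots,x_k$ are the fixed coordinates. All but finitely many points $x$ of the line satisfy $T(L)\subseteq L(x)$. By (4), these points do not have color $0$.

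We now choose $x_k,x_{k-1},\ldots,x_0$ in turn. Let $c\ge1$, and suppose that $x_{c+1},\ldots,x_k$ have been chosen. There are $|X_0\times\cdots\times X_{c-1}|=\aleph_{c-1}$ many $c$-lines with these last coordinates, and together they contain at most $\aleph_{c-1}$ points of color $c$. Since $|X_c|=\aleph_c$, we can choose $x_c$ different from the $c$th coordinate of all these points. Finally, choose $x_0$ so that $x$ does not have color $0$.

The resulting point $x$ has none of the colors $0,\ldots,k$, a contradiction. □

**Example 5.3.** In Example 3.2 of [10], each language is the union of a part in $\{a\}^+$ and a part in $\{b\}^+$, and the advisor comments on at most one of the two parts. Theorem 5.1 with $k=1$ shows that no universal advisor can confine itself to one topic in this way.

Now let $\Sigma=\{a,b,c\}$, and classify strings by their first letter, placing the empty string in any topic. Consider a teacher who, for each language, picks one letter and gives no advice on that topic. By Theorem 5.1 with $k=2$ and $q=3$, such a teacher can be universal if and only if $2^{\aleph_0}=\aleph_1$. If ZFC is consistent, this statement is independent of it [8].

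If $2^{\aleph_0}>\aleph_\omega$, then for every finite division into topics, every universal advisor must touch all topics on some language. Theorem 3.1 holds whatever the size of the continuum.

Thus an advisor that knows nothing about the learner's family can still withhold all but an arbitrarily small fixed fraction of the negative facts. The fraction cannot tend to zero, and the facts cannot be selected by a Borel rule. Whether they can be confined to two or more, but not all, of finitely many fixed topics depends on the size of the continuum.

## References

[1] D. Angluin, Inductive inference of formal languages from positive data, *Inform. and Control* **45** (1980) 117-135.

[2] G. Baliga, J. Case and S. Jain, Language learning with some negative information, *J. Comput. System Sci.* **51** (1995) 273-285.

[3] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff, On a learning problem that is independent of the set theory ZFC axioms, arXiv:1711.05195 (2017).

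[4] M. Charikar, J. Kleinberg and C. Pabbaraju, Globally consistent coloring schemes for language identification, arXiv:2607.11606 (2026).

[5] R. O. Davies, Covering the plane with denumerably many curves, *J. London Math. Soc.* **38** (1963) 433-438.

[6] E. M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967) 447-474.

[7] C. S. Hardin and A. D. Taylor, A peculiar connection between the axiom of choice and predicting the future, *Amer. Math. Monthly* **115** (2008) 91-96.

[8] T. Jech, *Set Theory*, 3rd ed. (Springer, Berlin, 2003).

[9] K. Kuratowski, Sur une caractérisation des alephs, *Fund. Math.* **38** (1951) 14-17.

[10] T. Motoki, Inductive inference from all positive and some negative data, *Inform. Process. Lett.* **39** (1991) 177-182.

[11] S. Shelah, Can you take Solovay's inaccessible away?, *Israel J. Math.* **48** (1984) 1-47.

[12] W. Sierpiński, Sur quelques propositions concernant la puissance du continu, *Fund. Math.* **38** (1951) 1-13.
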